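# Minimax rates for specification testing in regression models with fewer than four moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tests of a parametric regression model against Hölder alternatives of smoothness $s$ that are separated from the model in $L_2$. The $p$ regressors have a density bounded above and below on a cube. The response has a bounded unconditional moment of order $q\in[2,4]$, and heteroscedasticity is otherwise unrestricted. We prove a minimax lower bound for all $(q,s,p)$ and construct a test that attains it, with two qualifications. The upper bound loses a factor $\sqrt{\log n}$ on one curve in the $(q,s/p)$ plane, and it uses a known design density when $q<4$ and $s<p(q-1)/(3q)$. We obtain the critical moment order below which the classical rate $n^{-2s/(4s+p)}$ is unattainable. This order always exceeds two, equals four when $s\le p/4$, and tends to four as $s\to\infty$. For every $q<4$, there is a range of $s$ in which not knowing the variance function costs a power of $n$.

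*Keywords:* Heteroscedasticity, Minimax lower bounds, Moment conditions, Specification testing.

*JEL classification:* Primary C52; Secondary C12, C14.

## 1 Introduction

Specification tests for regression models are expected to work under heteroscedasticity of unknown form. Guerre and Lavergne (2000), hereafter GL, extended the minimax theory of Ingster (1993) to this setting. With $p$ regressors and alternatives of smoothness $s>p/4$, they show that the smallest uniformly detectable distance from the model is of order

$$n^{-2s/(4s+p)}, \tag{1.1}$$

and that a histogram version of Zheng's (1996) test attains it. They require no smoothness of the variance function, but they do require a fourth moment. Later work treats adaptation, sharp constants and instrumental variables; see Horowitz and Spokoiny (2001), Guerre and Lavergne (2005), Ingster and Sapatinas (2009) and Breunig and Chen (2024). These papers also assume at least four moments.

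We ask how far this assumption can be weakened. A bounded *conditional* second moment is enough for (1.1), so one might expect a bounded variance to be enough as well. It is not, for any $s$ and $p$. When only $EY^2$ is bounded, we obtain the following minimax rates.

| Smoothness | Rate |
|---|---|
| $s<p/6$ (upper bound for a known design density) | $n^{-2s/(6s+p)}$ |
| $p/6\le s<p$ | $n^{-3s/(6s+2p)}$ |
| $s\ge p$ (up to $\sqrt{\log n}$ at $s=p$) | $n^{-(2s+p)/(4s+4p)}$ |

More generally, suppose that $E|Y|^q$ is bounded, with $2\le q\le4$. We assume throughout a design density bounded above and below and a regular parametric model. For $s>p/4$, the rate (1.1) can be attained when $q$ is above

$$q^*=\max\left\{\frac{12s-p}{6s-p},\ \frac{8s}{2s+p}\right\}, \tag{1.2}$$

and cannot when $q$ is below it. The threshold tends to four at both ends of the range $s>p/4$. Thus GL's fourth moment can be lowered for each such $s$, but no lower moment works for all of them. Lowering it also requires a different test, since the histogram test is suboptimal for every $q<4$.

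Two obstructions produce the two terms in (1.2). A misspecification can lie in a small region of large variance. It can also be carried by rare large errors, whose clustering is masked by high-variance regions that the econometrician cannot locate. The second obstruction disappears when the variance function is known. Our construction for it adapts an idea from the comparison of two discrete distributions (Batu et al., 2013; Valiant, 2011; Diakonikolas and Kane, 2016).

Section 2 sets out the framework. Section 3 states the bounds, describes the test and discusses related work. Section 4 contains the proofs, and an appendix gives two auxiliary lemmas.

## 2 Framework and assumptions

Let $m(x)=E[Y|X=x]$ and $\|g\|^2=Eg^2(X)$. Write $[s]$ for the integer part of $s>0$. As in GL, $C_p(L,s)$ is the class of functions on $[0,1]^p$ whose partial derivatives $g$ of order $[s]$ satisfy $|g(x)-g(x')|\le L|x-x'|^{s-[s]}$.

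**Assumption D** *$X$ has a density $f$ on $[0,1]^p$ with $\underline f\le f\le\bar f$, for given constants $0<\underline f\le1\le\bar f$.*

**Assumption I** *The observations are $n$ independent copies of $(X,Y)$, and $E|Y|^q\le B^q$ for given $B>0$ and $q\in[2,4]$.*

The model is $\mathcal M=\{\mu(\cdot,\theta):\theta\in\Theta\}$. Among the laws of $(X,Y)$ that satisfy D and I, we test

$$H_0:\ m\in\mathcal M\qquad\text{against}\qquad H_1(\rho):\ m\in C_p(L,s),\quad \inf_{\theta}\|m-\mu(\cdot,\theta)\|\ge\rho .$$

For a test $t_n$, let $\alpha(t_n)=\sup_{H_0}P(t_n=1)$ and $\beta(t_n,\rho)=\sup_{H_1(\rho)}P(t_n=0)$. A rate $r_n$ is *attainable* if, for all $\alpha,\beta>0$, there are tests and a constant $\kappa$ with $\alpha(t_n)\le\alpha+o(1)$ and $\beta(t_n,\kappa r_n)\le\beta+o(1)$. It is the *minimax rate* if, in addition, $\alpha(t_n)+\beta(t_n,\rho_n)\ge1-o(1)$ for all tests whenever $\rho_n=o(r_n)$.

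**Assumption M1** *Every $\mu(\cdot,\theta)$ belongs to $C_p(L/2,s)$ and is bounded in absolute value by $B/2$.*

**Assumption M2** *For some $\mu_0\in\mathcal M$, the set $\mathcal N=\{(\mu-\mu_0)/\|\mu-\mu_0\|:\mu\in\mathcal M,\ \mu\ne\mu_0\}$ is relatively compact in $L_2$.*

**Assumption M3** *There is an estimator $\hat\theta_n\in\Theta$ with $\sqrt n\,\|\mu(\cdot,\hat\theta_n)-m\|=O_P(1)$ uniformly over $H_0$.*

Assumption M2 is used only for the lower bound. It holds for linear models. It also holds when $\Theta\subset\mathbb R^d$ is compact and $\theta\mapsto\mu(\cdot,\theta)\in L_2$ is continuous, one-to-one, and differentiable with full rank at some point. Assumption M3 is used only for the upper bounds, and it places no condition on the estimator under misspecification.

## 3 Minimax rates under a moment bound

### 3.1 Lower bounds

Let $\gamma=p/s$ and $q'=q/(q-1)$. Define

$$e_1=2+\frac\gamma2,\qquad e_2=\min\Big\{q'+\frac{2\gamma}3,\ \frac{3q'+\gamma}2\Big\},\qquad e_3=2+\frac{4\gamma}{q(2+\gamma)},$$

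and set

$$\rho_{in}=n^{-1/e_i},\qquad \rho_n^*=\max\{\rho_{1n},\rho_{2n},\rho_{3n}\}.$$

The rate $\rho_{1n}$ is (1.1). The first expression in $e_2$ gives the minimum exactly when $s\ge s_q=p/(3q')$, and we then call the alternatives *regular*. The boundary $s_q$ increases from $p/6$ at $q=2$ to GL's boundary $p/4$ at $q=4$.

**Theorem 1** *Under Assumptions D, I, M1 and M2, every sequence of tests satisfies*

$$\alpha(t_n)+\beta(t_n,\rho_n)\ge1-o(1)\qquad\text{if }\rho_n=o(\rho_n^*).$$

*This remains true when $f$ is fixed and known.*

The bound $\rho_{1n}$ is classical. The bound $\rho_{3n}$ comes from a single bump on which the whole moment budget is spent.

For $\rho_{2n}$, we cut the cube into $D$ bins and let the residual take the values $0$ and $\pm M$. A bump of height $u$ is produced by tilting the signs of the rare nonzero values. It can be detected only in bins that contain at least two such values. A few randomly placed bins have many more nonzero values, with no tilt, and these mask the informative pairs.

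In all three constructions one can add a small independent normal error to $Y$. The theorem therefore holds even for errors with smooth conditional densities and a variance function bounded away from zero.

### 3.2 A rate-optimal test for regular alternatives

We compute $\hat\theta$ from half of the sample. We label $2n'$ of the other observations $1,\dots,2n'$, where $n'=\lfloor n/4\rfloor$, and form the residuals $U_i=Y_i-\mu(X_i,\hat\theta)$. Write $[z]_M=\max\{-M,\min\{z,M\}\}$.

At level $j$, the cube is cut into $D_j=2^{jp}$ dyadic bins, and we put $u_j=2^{-js}$. For a bin $I$, let $\phi_{I1},\dots,\phi_{Ir}$ be the monomials of degree at most $[s]$ in the coordinates that map $I$ onto the unit cube, extended by zero outside $I$. Let $P_j$ be the orthogonal projection, for $\|\cdot\|$, onto the span of all these functions at level $j$.

*Coarse part.* For a kernel $H$, define

$$S(H,M)=\frac1{n'^2}\sum_{i\le n'<l\le 2n'}H(X_i,X_l)\,[U_i]_M\,U_l .$$

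Let $S^0_j=S(H^0_j,\infty)$, where $H^0_j(x,x')=D_j\sum_{I,a}\phi_{Ia}(x)\phi_{Ia}(x')$. This is an ordinary smooth test statistic.

*Local contrasts.* Take a block of $r+1$ observations in a bin $I$. For $y\in\mathbb R^{r+1}$, let $\Delta(y)$ be the determinant whose $l$th row is $(\phi_{I1}(X_l),\dots,\phi_{Ir}(X_l),y_l)$. Let $g$ be one of the $2^pr$ functions $\phi_{Ia}1_{I'}$, with $I'$ a dyadic child of $I$. The contrast of the block is

$$Z=c_0\,\Delta(g(X))\,\Delta(U), \tag{3.1}$$

where $c_0$ is a small constant. It removes the local polynomial part of the residuals without using $f$.

*Fine part.* Let $N=N_j=\lfloor\underline f n'/(4(r+1)D_j)\rfloor$. Call a bin *full* if it contains at least $4(r+1)N$ observations. In a full bin $k$, the first $4(r+1)N$ of them give $4N$ contrasts $Z_{ki}$, which we divide into four groups $G_1,\dots,G_4$ of size $N$. In the other bins we set $Z_{ki}=0$. Given $V,M>0$, put $\tau=\sqrt{NV}$ and

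$$W_k=1\Big\{\sum_{G_1}Z_{ki}^2\le\tau^2\Big\}\,1\Big\{\Big|\sum_{G_2}[Z_{ki}]_\tau\Big|\le\tau\Big\},$$

$$A_k=\frac1N\sum_{G_3}[Z_{ki}]_{M\vee\tau},\qquad \bar Z_k=\frac1N\sum_{G_4}Z_{ki},\qquad T=\frac1{D_j}\sum_kW_kA_k\bar Z_k. \tag{3.2}$$

Let $T_j(V,M)$ be the sum of these statistics over the $2^pr$ choices of $g$.

The weight $W_k$ discards bins that are visibly noisy. Only one of the two averages is truncated. The truncation bias is therefore multiplied by the mean of the contrast, which smoothness bounds by $u_j$.

*Tuning.* Let $\rho_{0n}=\rho_{1n}\vee\rho_{2n}$ and $j_0=\lfloor\log_2n/(2s+p+2p/q)\rfloor$. Let $j_1$ be the largest $j$ with $u_j\ge\rho_{0n}$ and $N_j\ge1$. Take $\log V_j$ and $\log M_j$ affine in $j$, with

$$(V_{j_0},M_{j_0})=(C_0D_{j_0}^{2/q},\,n^{1/q}),\qquad (V_{j_1},M_{j_1})=(C_0,\,u_{j_1}^{-1/(q-1)}), \tag{3.3}$$

where $C_0\ge1$ is a large constant. The test statistic is

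$$\widehat T_n=S^0_{j_0}+\sum_{j=j_0}^{j_1}T_j(V_j,M_j).$$

Put $\bar\rho_n=\rho_n^*$ if $e_3\ne e_1\vee e_2$, and $\bar\rho_n=\rho_n^*\sqrt{\log n}$ otherwise.

**Theorem 2** *Let Assumptions D, I, M1 and M3 hold, with $f$ unknown and $s\ge s_q$. For suitable $c_0,C_0$ and any $\alpha,\beta\in(0,1)$, there are constants $z$ and $\kappa$ such that the test $t_n=1\{\widehat T_n>z\bar\rho_n^2\}$ satisfies*

*i. $\alpha(t_n)\le\alpha+o(1)$;*

*ii. $\beta(t_n,\kappa\bar\rho_n)\le\beta+o(1)$.*

When M2 also holds, $\rho_n^*$ is thus the minimax rate for regular alternatives, off the curve $e_3=e_1\vee e_2$.

To compare it with (1.1), note that $e_3\le e_1$ if and only if $q\ge8/(2+\gamma)$. Likewise, $e_2\le e_1$ if and only if $q'\le\max\{4/3,\,2-\gamma/6\}$. This gives the moment threshold.

**Corollary 3** *Let Assumptions D, I and M1–M3 hold. Define $q^*$ by (1.2) if $s>p/4$, and put $q^*=4$ otherwise.*

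*i. If $q<q^*$, every attainable rate exceeds (1.1) by a positive power of $n$.*

*ii. If $q^*<q\le4$, the minimax rate is (1.1).*

The smallest value of $q^*$ over all $s$ and $p$ is $(11+\sqrt{57})/8\approx2.32$.

### 3.3 Irregular alternatives

When $s<s_q$, the relevant bins are so small that most are empty. If $f$ is known, pairs of observations can replace blocks, because the kernel $H_j$ of $P_{j+1}-P_j$ is then available. We use the statistics $S(H_j,M)$ at levels beyond $j_1$.

**Theorem 4** *Let Assumptions D, I and M1–M3 hold, with $s<s_q$. If $f$ is known, or if $q=4$, the minimax rate is*

$$\rho_n^*=n^{-2s/(3q's+p)}.$$

GL left the irregular case open. For $q=4$ the rate is again (1.1), an exponent familiar from related problems with bounded or light-tailed data (Robins et al., 2009; Arias-Castro, Pelletier and Saligrama, 2018; Shen et al., 2020). The new part of Theorem 4 is the range $q<4$. Moments beyond the fourth bring no improvement, since our proof of the bound $\rho_{1n}$ uses uniformly bounded responses.

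### 3.4 Known variance and other testing problems

In a linear regression, heteroscedasticity of unknown form can be corrected for without asymptotic loss (Robinson, 1987). The next result shows that specification testing behaves differently.

**Proposition 5** *Let Assumptions D, I, M1 and M3 hold, with $s\ge p/4$. If the test may use the function $\operatorname{Var}(Y|X=\cdot)$, then the rate $\rho_{1n}\vee\rho_{3n}$ is attainable, up to a factor $\sqrt{\log n}$ when $e_1=e_3$.*

For $s\ge p/4$, ignorance of the variance function therefore costs a power of $n$ whenever $e_2>e_1\vee e_3$. This happens for every $q<4$ when $s$ is close to $p/4$. For $q=2$ it happens throughout $p/4\le s<p$.

Both new obstructions have relatives in distribution testing. Local rates for Hölder densities depend on a fractional integral of the null density (Balakrishnan and Wasserman, 2019; Chhor and Carpentier, 2021). For $L_2$ separation the power is $4s/(2s+p)$. Since the density acts as a variance there, this corresponds to the second term of (1.2).

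Testing the equality of two distributions on $D$ points, at a fixed $L_1$ distance, requires of order $D^{2/3}$ observations (Batu et al., 2013; Valiant, 2011; Chan et al., 2014). The hard instances mix heavy and light points, and we randomize their positions as Diakonikolas and Kane (2016) do. In our construction the two distributions are the locations of the positive and of the negative large errors. There are about $nu^{q'}$ such errors, and equating this number with $D^{2/3}=u^{-2\gamma/3}$ gives $\rho_{2n}$ in the regular case.

### 3.5 The critical rate of the histogram test

For $\mathcal M=\{0\}$ and $K^p$ equal bins with counts $n_k$, GL's test $\tilde t_n$ rejects when

$$\frac{\sum_kn_k^{-1}\sum_{i\ne l}Y_iY_l}{\big(2\sum_kn_k^{-2}\sum_{i\ne l}Y_i^2Y_l^2\big)^{1/2}} \tag{3.4}$$

exceeds a fixed critical value. The outer sums run over bins with $n_k>1$, and the inner sums over observations in bin $k$.

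**Theorem 6** *Let Assumptions D and I hold, with $\mathcal M=\{0\}$ and $f\equiv1$. For any sequence $K=K_n$ with $n/K^p\to\infty$,*

$$\alpha(\tilde t_n)+\beta(\tilde t_n,\rho_n)\ge1-o(1)\qquad\text{if }\rho_n=o\big(n^{-s/(2s+2p/q)}\big).$$

For $q<4$ and $s\ge s_q$, we have $2+2\gamma/q>\max_ie_i$. The histogram test then misses the minimax rate by a power of $n$, even where that rate is (1.1). For $q=2$, its critical rate is no better than the estimation rate $n^{-s/(2s+p)}$.

### 3.6 Open questions

We do not know whether a logarithmic factor is needed anywhere on the curve $e_3=e_1\vee e_2$. We also have no matching upper bound when $f$ is unknown, $q<4$ and $s<s_q$. Finally, our test is designed to establish rates. It depends on $q$, $s$ and the constants in the assumptions, and a data-driven version remains to be constructed.

## 4 Proofs

Constants $c,C>0$, and those implicit in $\asymp$, depend only on $p,s,q,L,B,\underline f,\bar f$. They may change from line to line.

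### 4.1 Proof of Theorem 1

**Perturbations of the model**

Fix a nonzero, infinitely differentiable $\varphi$ with compact support in $(0,1)^p$, $\int\varphi=0$ and $|\varphi|\le1$. Cut the cube into $D=K^p$ equal bins, and let $\varphi_k$ be the copy of $\varphi$ on bin $k$. Put $u=K^{-s}$, so that $D=u^{-\gamma}$, and consider

$$\delta=u\sum_k\epsilon_k\varphi_k,\qquad\epsilon_k\in\{-1,0,1\}. \tag{4.1}$$

After multiplying $\varphi$ by a small constant, all these functions belong to $C_p(L/2,s)$. If $J$ of the $\epsilon_k$ are nonzero, then $\|\delta\|^2\asymp u^2J/D$.

**Lemma 1** *For $K$ large, every $\delta$ in (4.1) satisfies $\inf_{\mu\in\mathcal M}\|\mu_0+\delta-\mu\|\ge\|\delta\|/2$.*

*Proof.* Let $\Pi_K$ denote Lebesgue averaging over the bins. Since $\Pi_K\delta=0$,

$$|E\delta(X)g(X)|\le C\|\delta\|\,\|gf-\Pi_K(gf)\|_{L_2(dx)}.$$

The contractions $\Pi_K$ converge strongly to the identity, hence uniformly on relatively compact sets. By M2, the right side is $o(\|\delta\|)$ uniformly over $g\in\mathcal N$. The squared distance from $\delta$ to the line spanned by $g$ is $\|\delta\|^2-(E\delta g)^2$, and the claim follows. □

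**Main proof**

*Step 1: Reduction to the bins.* Let $i$ be such that $\rho_n^*=\rho_{in}$. The sets $H_1(\rho)$ are nested, so we may assume $\rho_n\ge\rho_{in}/\log n$.

Put $Y=\mu_0(X)+U$. We shall define two priors on the conditional law of $U$, each independent across bins. Under the first, $E[U|X]=0$. Under the second, $E[U|X]=\delta(X)$ has the form (4.1). With prior probability tending to one, we shall have $E|U|^q\le(B/4)^q$ under both priors and $\|\delta\|\ge2\rho_n$ under the second. Lemma 1 then gives

$$\alpha(t_n)+\beta(t_n,\rho_n)\ge1-\mathrm{TV}-o(1),$$

where TV is the total variation distance between the two mixture laws of the sample.

Given the regressors, both mixtures are products over bins. Let $\chi_k^2$ be the conditional chi-square divergence of the second from the first in bin $k$. The Kullback divergence is additive and is bounded by the chi-square divergence. Pinsker's inequality therefore gives $2\,\mathrm{TV}^2\le\sum_kE\chi_k^2$, and it suffices to show that this sum tends to zero. Below, $n_k$ is the number of observations in bin $k$, and $\bar n=n/D$.

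*Step 2: The rates $\rho_{1n}$ and $\rho_{3n}$.* Fix $J$ active bins, with $J=D$ if $i=1$ and $J=1$ if $i=3$. Set $U=0$ outside them and $M=c(D/J)^{1/q}$. On the active bins let

$$P(U=\pm M|X)=\tfrac12\big(1\pm\delta(X)/M\big).$$

Under the first prior $\delta=0$. Under the second, the active $\epsilon_k$ are independent random signs and the others are zero. The moment bound holds for small $c$. Choose $K$ so that $2\rho_n\le\|\delta\|\le C\rho_n$.

Let $\lambda=u^2/M^2$. For an active bin and independent signs $\epsilon,\epsilon'$,

$$\chi_k^2=E_{\epsilon,\epsilon'}\prod_{l:\,X_l\in\text{bin }k}\big(1+\epsilon\epsilon'\lambda\varphi_k^2(X_l)\big)-1\le\sum_{l\ge2}\binom{n_k}l\lambda^l .$$

If $i=1$, then $u\asymp\rho_n$ and $J\bar n^2\lambda^2\asymp(n\rho_n^{e_1})^2\to0$. If $i=3$, then $u^{1+\gamma/2}\asymp\rho_n$ and $\bar n\lambda\asymp nu^{2+\gamma+2\gamma/q}\asymp n\rho_n^{e_3}\to0$. In both cases Lemma 2 of the Appendix applies with $\eta=\lambda$, and gives $\sum_kE\chi_k^2\le CJ\bar n^2\lambda^2\to0$.

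*Step 3: The rate $\rho_{2n}$.* Choose $K$ so that $u\asymp\rho_n$, with $u/\rho_n$ above a sufficiently large constant. Define

$$M=(c/u)^{1/(q-1)},\qquad a=\frac uM\asymp u^{q'},\qquad\pi=\frac1{2(1\vee\bar n)},\qquad\omega=\frac a\pi .$$

Since $q'<e_2<q'+\gamma$, we have $na\to\infty$ and $\bar na\to0$. Hence $\omega\to0$ and $\omega D\ge2na\to\infty$.

Under both priors, each bin is independently *heavy* with probability $\omega$, and *light* otherwise. The variable $U$ takes values in $\{0,\pm M\}$, with

$$P(U=\pm M|X)=\begin{cases}\pi/2&\text{on a heavy bin},\\ (a/2)\big(1\pm\epsilon_k\varphi_k(X)\big)&\text{on a light bin }k.\end{cases}$$

Under the first prior $\epsilon_k=0$. Under the second, the $\epsilon_k$ of the light bins are independent random signs. Because $aM=u$, the conditional mean has the form (4.1).

With probability tending to one, at most $2\omega D$ bins are heavy. On this event,

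$$E|U|^q\le M^q(a+2\bar f\omega\pi)=(1+2\bar f)c,$$

and $\|\delta\|\asymp u$ under the second prior. The requirements of Step 1 are therefore met.

Given the regressors in bin $k$, let $p_H$ be the law of the residuals when the bin is heavy. Let $p_0$ and $p_1$ be their laws under the two priors when it is light. Then

$$\chi_k^2\le\frac1\omega\sum\frac{(p_1-p_0)^2}{p_H},$$

where the sum runs over all configurations of the residuals.

Consider a configuration with $l$ nonzero values, with signs $\xi_1,\dots,\xi_l$ at points $x_1,\dots,x_l$. There,

$$\frac{p_1}{p_0}=\frac12\prod_{b\le l}\big(1+\xi_b\varphi_k(x_b)\big)+\frac12\prod_{b\le l}\big(1-\xi_b\varphi_k(x_b)\big).$$

This ratio equals one when $l\le1$. For $l\ge2$ we have $|p_1-p_0|\le2^lp_0\le a^l$ and $p_H\ge(\pi/2)^le^{-2\pi n_k}$. There are $2^l\binom{n_k}l$ such configurations, so

$$\chi_k^2\le\frac{e^{2\pi n_k}}\omega\sum_{l\ge2}\binom{n_k}l\Big(\frac{4a^2}\pi\Big)^l .$$

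For large $n$, $4a^2/\pi=4\omega^2\pi\le\pi$. Lemma 2 with $\eta=\pi$ yields

$$\sum_kE\chi_k^2\le\frac{CD\bar n^2a^3}\pi\le C\max\big\{n^2u^{3q'+\gamma},\ n^3u^{3q'+2\gamma}\big\}.$$

Both terms tend to zero because $u=o(\rho_{2n})$. □

### 4.2 Proof of Theorem 2

We condition on $\hat\theta$. Put $\delta=m-\mu(\cdot,\hat\theta)$, so that $E[U|X]=\delta(X)$. Under either hypothesis, $\delta\in C_p(2L,s)$ and $E|U|^q\le(2B)^q$. Write $E_I$ for expectation given $X\in I$, and $\sigma_I^2=E_IU^2$. Jensen's inequality and Taylor's formula give, at level $j$,

$$\sum_I\sigma_I^q\le\sum_IE_I|U|^q\le CD_j,\qquad E_I(\delta-P_j\delta)^2\le Cu_j^2 . \tag{4.2}$$

In local coordinates, the conditional density on any bin is bounded above and below. Hence the Gram matrices under $E_I$ of the $\phi_{Ia}$, and of the functions $g$, have eigenvalues in $[c,C]$.

Say that a statistic $T$ *measures* $Q\ge0$ *with error* $R$ if

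$$E|T|\le C(Q+R),\qquad E(cQ-T)_+\le C\big(R+\sqrt{RQ}\big). \tag{4.3}$$

This holds whenever $cQ-CR\le ET\le C(Q+R)$ and $\operatorname{Var}T\le C(R^2+RQ)$. By the Cauchy–Schwarz inequality, a sum of statistics satisfying (4.3) measures the sum of the $Q$'s, with error the sum of the $R$'s and with the same constants. No independence is needed.

**Preliminary results**

We use the standard variance bound for a two-sample average. If $\psi$ is one summand of $S(H,M)$, and $\psi_1,\psi_2$ are its conditional expectations given each of its two observations, then

$$\operatorname{Var}S(H,M)\le\frac{E\psi_1^2+E\psi_2^2}{n'}+\frac{E\psi^2}{n'^2}. \tag{4.4}$$

**Proposition 7** *For every $j$, $S_j^0$ measures $\|P_j\delta\|^2$ with error $n^{-1}(\sum_I\sigma_I^4)^{1/2}\le CD_j^{2/q}/n$.*

*Proof.* The bounds on the Gram matrices give

$$ES^0_j=D_j\sum_{I,a}(E\phi_{Ia}\delta)^2\asymp\|P_j\delta\|^2 .$$

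They also give $(E[H^0_j(x,X)U])^2\le CE_I(P_j\delta)^2$ for $x\in I$. Therefore

$$E\psi_1^2=E\psi_2^2\le C\max_I\sigma_I^2\,\|P_j\delta\|^2,\qquad E\psi^2\le C\sum_I\sigma_I^4 .$$

Apply (4.4). Since $q\le4$, (4.2) gives $(\sum_I\sigma_I^4)^{1/2}\le(\sum_I\sigma_I^q)^{2/q}\le CD_j^{2/q}$. □

If $q=4$, or if $E[Y^2|X]$ is bounded, this error is at most $CD_j^{1/2}/n$. Balancing it with $u_j^2$ gives (1.1). The next proposition replaces this bound for smaller $q$.

**Proposition 8** *Let $Z_{ki}$, for $k\le D$ and $i\le4N$, be independent, with $Z_{ki}$ distributed as $Z_k$. Suppose that $b_k=EZ_k$ satisfies $|b_k|\le u$, that $D^{-1}\sum_kE|Z_k|^q\le1$, and that $V\ge4Nu^2$. Put $Q=D^{-1}\sum_kb_k^2$. Then the statistic $T$ in (3.2), with $D$ in place of $D_j$, satisfies*

$$\frac Q2-uM^{1-q}-Cu^2V^{-q/2}\le ET\le Q+uM^{1-q},$$

$$\operatorname{Var}T\le\frac CD\Big(u^2Q+\frac{V^{2-q/2}}{N^2}+\frac{M^{4-q}}{N^3}\Big).$$

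*Proof.* Fix a bin and drop its index. Set

$$\nu=E|Z|^q,\quad\sigma^2=EZ^2,\quad v_0=E[Z]_\tau^2,\quad y=v_0/V,\quad\pi=P(|Z|>\tau).$$

Then $\sigma^q\le\nu$ and $N\pi\le y\le\sigma^2/V$. Let $w_1,w_2$ be the probabilities of the two events in $W$, so that $EW=w_1w_2$.

*Step 1: The mean.* We have $|EA-b|\le\nu M^{1-q}$, and hence

$$|E(WA\bar Z)-w_1w_2b^2|\le u\nu M^{1-q}.$$

By Markov's inequality,

$$1-w_1\le\frac{\sigma^2}V,\qquad 1-w_2\le N\pi+\frac{N^2b^2+N\sigma^2}{\tau^2}\le\frac{2\sigma^2}V+\frac14 .$$

Thus $w_1w_2\ge1/2$ when $\sigma^2\le V/12$. The fraction of bins where this condition fails is at most $(12/V)^{q/2}$. Averaging over bins gives the bounds on $ET$.

*Step 2: The contribution of moderate values.* Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$w_1\le e\,\big(Ee^{-[Z]_\tau^2/\tau^2}\big)^N\le e^{1-y/2}.$$

In particular,

$$w_1(1+y)^2\le C. \tag{4.5}$$

Put $\zeta=b^2+\sigma^2/N$, so that $E\bar Z^2\le\zeta$. Write $A=A'+A''$, where $A'$ is the average of the $[Z_i]_\tau$ over $G_3$. With $b'=E[Z]_\tau$, we have $EA'^2\le b'^2+v_0/N$. We bound this in two ways.

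First, $(b'-b)^2\le\sigma^2\pi\le y\sigma^2/N$. So (4.5) gives $w_1EA'^2\le C\zeta$.

Second, if $|b'|\ge2\tau/N$, Chebyshev's inequality gives $w_2\le4v_0/(Nb'^2)$. Hence $w_2b'^2\le4(V+v_0)/N$ in all cases, and (4.5) gives $w_1w_2EA'^2\le CV/N$.

Since $2\le q\le4$, we have $\sigma^2\min\{\sigma^2,V\}\le\nu V^{2-q/2}$. Combining these bounds,

$$E(WA'\bar Z)^2\le C\zeta\min\{\zeta,V/N\}\le C\Big(b^4+\frac{\nu V^{2-q/2}}{N^2}\Big). \tag{4.6}$$

*Step 3: The contribution of large values.* If $M\le\tau$, then $A''=0$. Otherwise put

$$v_1=E\big([Z]_M^2\,1\{|Z|>\tau\}\big),\qquad v_2=E\big(Z^2\,1\{|Z|>\tau\}\big).$$

Then $v_1\le v_2\le\sigma^2\le v_0+v_2$, and

$$EA''^2\le v_1/N+\pi v_1\le(1+y)v_1/N.$$

As $[Z]_M^2\le M^{4-q}|Z|^{q-2}$, Hölder's inequality gives

$$v_1\le M^{4-q}\nu^{1-2/q}\pi^{2/q},\qquad v_2\le\nu^{2/q}\pi^{1-2/q}.$$

Therefore $v_1v_2\le M^{4-q}\nu y/N$. We also have $v_0\le(1+y)\min\{\sigma^2,V\}$ and $b^2v_1/N\le b^4+v_1v_2/N^2$. It follows that

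$$\frac{v_1\zeta}N\le b^4+\frac{2v_1v_2+\sigma^2v_0}{N^2}\le C(1+y)\Big(b^4+\frac{\nu M^{4-q}}{N^3}+\frac{\nu V^{2-q/2}}{N^2}\Big).$$

Now $E(WA''\bar Z)^2\le w_1(1+y)v_1\zeta/N$. By (4.5), this is at most a constant times the last bracket.

Finally, $\operatorname{Var}T\le D^{-2}\sum_kE(W_kA_k\bar Z_k)^2$ and $b_k^4\le u^2b_k^2$. Summing the bounds of Steps 2 and 3 completes the proof. □

**Proposition 9** *If $N_j\ge1$ and $V\ge4N_ju_j^2$, then $T_j(V,M)$ measures $\|(P_{j+1}-P_j)\delta\|^2$ with error*

$$R_j(V,M)=u_jM^{1-q}+u_j^2V^{-q/2}+\frac{D_j^{1/2}V^{1-q/4}}n+\frac{D_jM^{2-q/2}}{n^{3/2}}+\frac{u_j^2}{D_j}. \tag{4.7}$$

*Proof.* Fix one choice of $g$. Let $b_I$ be the mean of the contrast (3.1) in bin $I$, and put

$$Q_g=D_j^{-1}\sum_Ib_I^2,\qquad Q_g^F=D_j^{-1}\sum_{I\text{ full}}b_I^2 .$$

Condition on the level-$j$ bin of every observation. The contrasts are then independent, and identically distributed within each bin. By Lemma 3 of the Appendix, Proposition 8 applies with $u=u_j$ and $Q=Q_g^F\le Q_g$. As $N_j\asymp n/D_j$, the statistic (3.2) conditionally measures $Q_g^F$ with error (4.7).

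Each bin has expected count at least $8(r+1)N_j\ge16$. By Chebyshev's inequality it is full with probability at least $3/4$, so $EQ_g^F\ge3Q_g/4$. Increasing functions of distinct multinomial counts are nonpositively correlated (Joag-Dev and Proschan, 1983). Hence

$$\operatorname{Var}Q_g^F\le D_j^{-2}\sum_Ib_I^4\le R_j(V,M)\,Q_g .$$

Thus (4.3) holds unconditionally with $Q=Q_g$. Summing over $g$ and using Lemma 3 again gives the result. □

**Main proof**

*Step 1: The total error.* In the regular case, $\gamma\le e_1\vee e_2\le2+\gamma$. The first inequality gives $n\rho_{0n}^\gamma\ge1$, so that $u_{j_1}\asymp\rho_{0n}$. The second gives $j_1-j_0\asymp\log n$ and $nu_{j_1}^2/D_{j_1}\le C$. At the other end,

$$u_{j_0}^2/D_{j_0}\asymp D_{j_0}^{2/q}/n\asymp\rho_{3n}^2 .$$

For large $C_0$, the inequality $V_j\ge4nu_j^2/D_j$ therefore holds at $j_0$ and at $j_1$. The logarithms of both sides are affine in $j$, so it holds in between. As $N_j\le n/D_j$, Proposition 9 applies at every level.

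At $j_0$, the five terms of (4.7) are, up to constants, $\rho_{3n}^2$ times

$$(D_{j_0}/n)^{1/2-1/q},\quad1,\quad1,\quad(D_{j_0}/n)^{1-2/q},\quad1 .$$

At $j_1$ they are, up to constants, $u_{j_1}^2$ times

$$1,\quad1,\quad(nu_{j_1}^{e_1})^{-1},\quad(nu_{j_1}^{e_2})^{-3/2},\quad D_{j_1}^{-1}.$$

All ten factors are at most one. The logarithm of each term of $R_j(V_j,M_j)$ is affine in $j$, and so

$$R_j(V_j,M_j)\le C\rho_{3n}^2\big(\rho_{0n}^2/\rho_{3n}^2\big)^{(j-j_0)/(j_1-j_0)} .$$

If $e_3\ne e_1\vee e_2$, the ratio of this geometric sequence stays away from one, and its sum is $O(\rho_n^{*2})$. Otherwise its sum is $O(\rho_n^{*2}\log n)$.

By Propositions 7 and 9 and orthogonality, $\widehat T_n$ measures $Q=\|P_{j_1+1}\delta\|^2$ with error $\bar\rho_n^2$. By (4.2),

$$\|\delta\|^2-C\bar\rho_n^2\le Q\le\|\delta\|^2 . \tag{4.8}$$

*Step 2: Level.* We have $\sqrt n\bar\rho_n\to\infty$. By M3, $\|\delta\|\le\bar\rho_n$ with probability tending to one, uniformly over $H_0$. On this event, (4.3) and Markov's inequality bound the conditional rejection probability by $C/z$. Take $z\ge C/\alpha$.

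*Step 3: Power.* Under $H_1(\kappa\bar\rho_n)$, we have $\|\delta\|\ge\kappa\bar\rho_n$ for every value of $\hat\theta$. For large $\kappa$, (4.8) gives $Q\ge\kappa^2\bar\rho_n^2/2$ and $z\bar\rho_n^2\le cQ/2$, with $c$ as in (4.3). Then

$$P(\widehat T_n\le z\bar\rho_n^2)\le\frac{2E(cQ-\widehat T_n)_+}{cQ}\le\frac C\kappa ,$$

which is at most $\beta$ for large $\kappa$. □

### 4.3 Proof of Theorem 4

Here $\gamma>3q'\ge4$, so $e_3<e_1\le e_2=(3q'+\gamma)/2<\gamma$. The lower bound is Theorem 1. For the upper bound, it suffices to find a statistic that measures, with error $\rho_n^{*2}$, some $Q$ satisfying (4.8). Steps 2 and 3 above then apply.

If $q=4$, take $S_j^0$ with $u_j\asymp\rho_{1n}$ and use Proposition 7.

Now let $f$ be known. The kernel $H_j$ vanishes unless its arguments share a level-$j$ bin, and $|H_j|\le CD_j$. It annihilates polynomials of degree at most $[s]$ on each bin, so $|(P_{j+1}-P_j)\delta|\le Cu_j$. Therefore

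$$\Big|ES(H_j,M)-\|(P_{j+1}-P_j)\delta\|^2\Big|\le Cu_j\,E\big|U-[U]_M\big|\le Cu_jM^{1-q}.$$

By (4.2), $\sum_I\sigma_I^2\min\{\sigma_I^2,M^2\}\le CD_jM^{4-q}$. In (4.4), $E\psi^2$ is at most a constant times this sum, and $E\psi_1^2+E\psi_2^2$ is at most $C/D_j$ times it. We have $D_{j_1}\asymp n$, so for $j\ge j_1$,

$$\operatorname{Var}S(H_j,M)\le CD_jM^{4-q}/n^2 .$$

Let $j_2$ be the largest $j$ with $u_j\ge\rho_n^*$. For $j_1\le j\le j_2$, take $M_j=(nu_jD_j^{-1/2})^{2/(q+2)}$, which balances the bounds on the bias and the standard deviation. Then $S(H_j,M_j)$ measures $\|(P_{j+1}-P_j)\delta\|^2$ with error

$$R'_j=u_jM_j^{1-q}=n^{-2(q-1)/(q+2)}\,u_j^{\,1-(2+\gamma)(q-1)/(q+2)} .$$

The exponent of $u_j$ is negative, so $R'_j$ increases geometrically in $j$. Substitution gives $R'_{j_2}\asymp\rho_n^{*2}$. Since $j_2-j_1\asymp\log n$, we also get $R'_{j_1}\le Cn^{-c}\rho_n^{*2}$.

In (3.3), replace the second endpoint by $(C_0M_{j_1}^2,M_{j_1})$, with $M_{j_1}$ as just defined. Since $u_{j_1}\asymp n^{-1/\gamma}$ and $\gamma>4$, we have $M_{j_1}\to\infty$. The condition on $V$ therefore holds at $j_1$, and every term of (4.7) is $O(R'_{j_1})$ there. Interpolating as before,

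$$\sum_{j=j_0}^{j_1}R_j(V_j,M_j)\le C(\rho_{3n}^2\vee R'_{j_1})\log n=o(\rho_n^{*2}).$$

Hence $\widehat T_n+\sum_{j_1<j\le j_2}S(H_j,M_j)$ measures $\|P_{j_2+1}\delta\|^2$ with error $\rho_n^{*2}$. This quantity satisfies (4.8). □

### 4.4 Proof of Proposition 5

Let $\bar\sigma_k^2$ be the Lebesgue average of the variance function over bin $k$. In (3.2), take $M=\infty$ and $W_k=1\{\bar\sigma_k^2\le V\}$. By (4.2), the fraction of discarded bins is at most $CV^{-q/2}$. In the notation of Proposition 8, this gives

$$Q-Cu^2V^{-q/2}\le ET\le Q.$$

Subtracting a Taylor polynomial of $\delta$ from $U$ leaves (3.1) unchanged, so $EZ_k^2\le C(u^2+\bar\sigma_k^2)$. On a retained bin we therefore have $EA^2\le\zeta\le CV/N$, and (4.6) holds with $A$ in place of $A'$.

Propositions 8 and 9 thus hold without the terms that involve $M$. Repeat the main proof of Theorem 2 with $\rho_{0n}=\rho_{1n}$. The requirement $\gamma\le e_1$ is the assumption $s\ge p/4$. □

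### 4.5 Proof of Theorem 6

Let $K_*=n^{1/(2s+2p/q)}$, so that $\rho_n=o(K_*^{-s})$. By passing to subsequences, it suffices to treat two cases.

*Case $K\le K_*$.* Let $Y=\pm B$, with conditional mean $cK^{-s}\sum_k\varphi_k$, where the bumps are placed on the bins of the test. For small $c$ and large $n$, this law belongs to $H_1(\rho_n)$. Given the bin of $X$, the sign of $Y$ is symmetric. So (3.4) has the same distribution as under the null law in which $Y=\pm B$ is symmetric and independent of $X$.

*Case $K>K_*$.* Let $I$ be one bin, and let $\xi$ be standard normal and independent of $X$. Put

$$Y=m_0+\sigma\xi\,1\{X\in I\},\qquad\sigma=cK^{p/q}.$$

For small $c$ and large $n$, this law belongs to $H_0$ when $m_0=0$ and to $H_1(\rho_n)$ when $m_0=\rho_n$. We have $n\rho_n^2=o(\sigma^2)$.

The other bins contribute at most $n\rho_n^2=o(\sigma^2)$ to the numerator of (3.4), and at most $2n\rho_n^4=o(\sigma^4)$ to its squared denominator. The count in $I$ tends to infinity in probability. Under both laws, (3.4) therefore converges in distribution to $(\chi_1^2-1)/\sqrt2$. This limit is continuous, so the two rejection probabilities differ by $o(1)$. □

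## Appendix: Auxiliary results

**Lemma 2** *In the notation of Section 4.1, if $0\le\lambda\le\eta\le\min\{1,1/\bar n\}$, then*

$$E\Big[e^{2\eta n_k}\sum_{l\ge2}\binom{n_k}l\lambda^l\Big]\le C\bar n^2\lambda^2 .$$

*Proof.* Since $\binom{n_k}l\le\binom{n_k}2\binom{n_k-2}{l-2}$, the quantity in brackets is at most $\lambda^2n_k(n_k-1)e^{3\eta n_k}$. The count $n_k$ is binomial, with success probability $p_k\le\bar f/D$. With $x=e^{3\eta}$,

$$E\,n_k(n_k-1)x^{n_k}=n(n-1)p_k^2x^2\big(1+p_k(x-1)\big)^{n-2}\le C\bar n^2,$$

because $x\le e^3$ and $np_k(x-1)\le C\bar n\eta\le C$. □

**Lemma 3** *Let $Z_{I,g}$ be the contrast (3.1) computed from independent observations in a level-$j$ bin $I$, and let $b_{I,g}$ be its mean. For $c_0$ small enough,*

$$|b_{I,g}|\le u_j,\qquad\frac1{D_j}\sum_IE|Z_{I,g}|^q\le1,\qquad\frac1{D_j}\sum_{I,g}b_{I,g}^2\asymp\|(P_{j+1}-P_j)\delta\|^2 .$$

*Proof.* Andréief's identity states that, for independent copies $\xi_1,\dots,\xi_d$ of a random element $\xi$ and square-integrable functions $F_a,F'_b$, $a,b\le d$,

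$$E\big(\det[F_a(\xi_l)]\det[F'_b(\xi_l)]\big)=d!\,\det[EF_a(\xi)F'_b(\xi)] .$$

Apply it to the families $(\phi_{I1},\dots,\phi_{Ir},g)$ and $(\phi_{I1},\dots,\phi_{Ir},U)$. If $\Gamma_I$ is the Gram matrix of the $\phi_{Ia}$ under $E_I$, the Schur complement formula gives

$$b_{I,g}=c_0\,(r+1)!\,\det\Gamma_I\;E_I\big[g\,(\delta-P_j\delta)\big].$$

We have $\det\Gamma_I\asymp1$, so the first claim follows from (4.2). The second also follows from (4.2), since $|Z_{I,g}|\le Cc_0\sum_l|U_l|$, the sum running over the block.

For the third, the functions $g$ form a basis of the range of $P_{j+1}$ on $I$. We may therefore replace $\delta-P_j\delta$ by $(P_{j+1}-P_j)\delta$ in the last display. The bounds on their Gram matrix give

$$\sum_gb_{I,g}^2\asymp E_I\big((P_{j+1}-P_j)\delta\big)^2.$$

Sum over $I$ and use $P(X\in I)\asymp1/D_j$. □

The ranges of $P_{j+1}-P_j$ are design-weighted versions of the multiwavelet spaces of Alpert (1993). Determinantal weights are used to remove random-design bias from least squares by Dereziński, Warmuth and Hsu (2022).
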